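# Quantile dynamic programming: a necessary and sufficient condition on the shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which Markov shocks yield a continuous theory of dynamic programming with recursive $\tau$-quantile preferences. De Castro, Galvao, and Nunes (2025) obtain a continuous value function and an upper semicontinuous policy correspondence under hypotheses that include bounded utility, full support, and a connected or finite shock space. For tight transition laws on any metric space, we give a condition that is necessary and sufficient for their conclusion to hold in every problem with bounded utility, continuous primitives, and compact choice sets. For atomless laws, the condition says that the kernel is weakly continuous, and that every relatively open and closed part of a support with probability exactly $\tau$ is compact and loses no mass when the current shock is perturbed. Under the same condition, bounded utility can be replaced by a continuous subsolution and supersolution that satisfy a pathwise transversality condition. No moments are needed. For multidimensional shocks, we also characterize the positive continuous transition densities under which the Bellman operator preserves joint concavity in all monotone concave problems at every $\tau$. Finally, we derive an Euler equation without concavity, under smoothness, interiority, and compactness conditions.

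**Keywords.** Quantile preferences, dynamic programming, Markov kernels, unbounded utility, Euler equation.

**JEL classification.** C61, D81, E21.

## 1. Introduction

Recursive methods in economics usually begin by showing that the Bellman operator maps continuous functions to continuous functions. With expected utility and bounded rewards, it is enough that the transition kernel be weakly continuous; see Stokey, Lucas, and Prescott (1989). Quantiles are more delicate, because an arbitrarily small transfer of probability can carry a quantile across a gap in the distribution.

Quantile preferences go back to Manski (1988), and their recursive version is due to de Castro and Galvao (2019). The closest work to ours is de Castro, Galvao, and Nunes (2025), henceforth DGN. Their central result, Theorem 3.11, gives a continuous value function and optimal choices when utility is bounded, the shock space is connected or finite, the transition laws are tight and have full support, and the probability of each compact set is continuous in the current shock. These hypotheses exclude, for instance, a Gaussian AR(2) process written in Markov form. DGN show by examples that some of them cannot simply be deleted.

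The main contribution of this paper is to find the exact hypothesis. For tight transition laws, a condition that we call $\tau$-regularity is necessary and sufficient for DGN's conclusion to hold in all bounded continuous problems (Theorem 3.4). It is already necessary for continuity of the value alone, and for upper semicontinuity of the policy alone. Theorem 3.3 makes the condition explicit when the kernel is weakly continuous or atomless. It also describes the kernels that are regular for every $\tau$: they are weakly continuous, and each support is either connected, or compact with locally constant probabilities on its separated parts. We then remove the bound on utility, given a continuous subsolution and supersolution satisfying a pathwise transversality condition (Theorem 3.6).

A second contribution concerns DGN's concavity and Euler theorems, which require a scalar shock. For a positive continuous transition density $f$ on an open convex subset of $\mathbb R^k$, the Bellman operator preserves joint concavity in all monotone concave problems and at every $\tau$ exactly when $f^{-1/k}$ is convex (Theorem 3.9). For smooth problems with interior choices, we obtain an Euler equation on a general shock space, provided the shocks that attain the quantile stay in a compact set (Theorem 3.10).

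Other work treats related models. Bäuerle and Glauner (2022) minimize recursive risk measures, including Value-at-Risk, and obtain semicontinuous values. In terms of rewards they maximize the upper quantile, whose semicontinuity favors the existence of maximizers, whereas DGN maximize the lower one. Their infinite horizon results for unbounded costs use coherence, or comonotonic additivity in monotone models. Sargent and Stachurski (2023) and Peng and Stachurski (2025) apply order methods to quantile problems with finitely many actions. De Castro, Galvao, and Ota (2026) solve a consumption model with several assets.

Several of our tools are borrowed. It is classical that quantiles converge under weak convergence when the limit has no gap at the level considered; see van der Vaart (1998, Lemma 21.2) and, for connected supports on the line, Bogoya, Böttcher, and Maximenko (2015). Combining an order interval with transversality is the method of Kamihigashi (2014) for deterministic programs. Bounding continuation values instead of values follows Ma, Stachurski, and Toda (2022). Other sources are credited where they are used.

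Section 2 sets up the model. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. The recursive quantile model

Fix $\tau,\beta\in(0,1)$. Shocks take values in a metric space $\mathcal Z$ and follow a Markov kernel $K$ on its Borel sets. The following assumption is maintained throughout. It is automatic when $\mathcal Z$ is complete and separable.

**Assumption 1 (Tightness).** Each probability $K(z,\cdot)$ is tight.

The support $S(z)$ of $K(z,\cdot)$ is then a closed set of probability one, and every Borel set can be approximated in measure by compact subsets. The kernel is *weakly continuous at $z$* if $K(z',\cdot)\to K(z,\cdot)$ weakly as $z'\to z$. Equivalently, $K(\cdot,U)$ is lower semicontinuous at $z$ for every open $U$.

For a Borel function $g:\mathcal Z\to\mathbb R$, let $Q_\tau[g|z]=\inf\{a:K(z,\{g\le a\})\ge\tau\}$. This number is finite and monotone in $g$, and it commutes with the addition of constants. Moreover,

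$$Q_\tau[g|z]\le a\iff K(z,\{g\le a\})\ge\tau,\qquad Q_\tau[g|z]>a\iff K(z,\{g>a\})>1-\tau.\tag{1}$$

A *problem* consists of:

- metric spaces $\mathcal X$ of states and $\mathcal Y$ of actions;
- a continuous utility $u:\mathcal X\times\mathcal Y\times\mathcal Z\to\mathbb R$;
- a continuous law of motion $x'=\phi(x,y,z,w)$, where $w$ is the next shock;
- a continuous correspondence $\Gamma:\mathcal X\times\mathcal Z\rightrightarrows\mathcal Y$ with nonempty compact values.

The problem is *bounded* if $u$ is bounded. DGN's Assumption 2 describes the bounded problems in which $\phi$ does not depend on $z$. The problems that we use to prove necessity in Section 3.2 all belong to that smaller class.

For a Borel function $v:\mathcal X\times\mathcal Z\to\mathbb R$, define

$$Gv(x,y,z)=Q_\tau\big[v(\phi(x,y,z,\cdot),\cdot)\,\big|\,z\big],\qquad \mathbb Mv(x,z)=\sup_{y\in\Gamma(x,z)}\{u(x,y,z)+\beta\,Gv(x,y,z)\}.\tag{2}$$

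A *solution* is a real-valued Borel function with $\mathbb Mv=v$. Its *policy correspondence* $\Upsilon(x,z)$ is the set of maximizers in (2). We write $\mathcal C$ for the bounded continuous functions on $\mathcal X\times\mathcal Z$, with the supremum norm.

## 3. Theoretical results

### 3.1 The condition on the shocks

**Definition 3.1.** The kernel $K$ is *$\tau$-regular at $z$* if the following hold whenever $F$ is closed and $U_1\subset U_2\subset\cdots$ are open sets covering $F$:

- **(R1)** If $K(z,F)\ge\tau$, there is $j$ such that $K(z',U_j)\ge\tau$ for all $z'$ in a neighborhood of $z$.
- **(R2)** If $K(z,F)>1-\tau$, there is $j$ such that $K(z',U_j)>1-\tau$ for all $z'$ in a neighborhood of $z$.

It is *$\tau$-regular* if this holds at every $z$.

In most models, regularity can be read from the supports.

**Definition 3.2.** A *piece* of $S(z)$ is a nonempty proper subset $A$ that is both open and closed relative to $S(z)$. A piece is *stable* if it is compact and, for every open $U\supset A$, we have $K(z',U)\ge K(z,A)$ for all $z'$ near $z$.

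Every piece has probability strictly between 0 and 1. A connected support has no pieces.

**Theorem 3.3 (Regular kernels).** *Fix $z\in\mathcal Z$.*

*(i) If $K$ is weakly continuous at $z$, then it is $\tau$-regular at $z$ if and only if every piece of $S(z)$ with probability exactly $\tau$ is stable.*

*(ii) If $K(z,\cdot)$ is atomless and $K$ is $\tau$-regular at $z$ for a single $\tau$, then $K$ is weakly continuous at $z$.*

*(iii) $K$ is $\tau$-regular at $z$ for every $\tau\in(0,1)$ if and only if it is weakly continuous at $z$ and one of the following holds:*

- *$S(z)$ is connected;*
- *$S(z)$ is compact, and whenever two disjoint open sets $U,V$ cover $S(z)$ and both meet it, $K(\cdot,U)$ and $K(\cdot,V)$ are constant near $z$.*

Part (ii) can fail with atoms. Suppose that $K(z,\cdot)$ puts mass greater than $\max\{\tau,1-\tau\}$ on a point $\rho(z)$, with $\rho$ continuous. The sets $F$ in (R1) and (R2) must then contain $\rho(z)$. Hence $K$ is $\tau$-regular however the remaining mass moves.

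### 3.2 Existence of the value function

The next theorem is our main result.

**Theorem 3.4.** *Under Assumption 1, the following are equivalent.*

*(a) $K$ is $\tau$-regular.*

*(b) In every bounded problem, $\mathbb M$ is a $\beta$-contraction of $\mathcal C$ into itself, and the policy correspondence of its unique fixed point is upper semicontinuous with nonempty compact values.*

*(c) Every bounded problem has a solution in $\mathcal C$.*

*(d) Every bounded problem has a bounded solution whose policy correspondence is upper semicontinuous with nonempty values.*

*If all the laws $K(z,\cdot)$ are atomless, these statements hold if and only if $K$ is weakly continuous and every piece with probability $\tau$ is stable.*

Statement (b) is the conclusion of DGN's Theorem 3.11, and that theorem is a special case. Indeed, if $K(\cdot,A)$ is continuous for compact $A$, then for open $U$ the function $K(\cdot,U)$ is a supremum of continuous functions. So $K$ is weakly continuous. Full support on a connected space gives the first alternative in Theorem 3.3(iii), and a finite space gives the second.

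Without regularity, more than continuity can be lost.

**Proposition 3.5.** *Suppose that some $S(z)$ has a noncompact piece with probability $\tau$. Then there are a bounded problem and a state at which no bounded solution admits an optimal choice.*

With i.i.d. shocks, every compact piece is stable. In that case regularity is therefore necessary even for the existence of optimal choices in all bounded problems.

### 3.3 Unbounded utility

A *bracket* is a pair of continuous real functions $\underline v\le\overline v$ with $\underline v\le\mathbb M\underline v$ and $\mathbb M\overline v\le\overline v$. A function lies in the bracket if it is between $\underline v$ and $\overline v$. The *width* of the bracket is $W=G\overline v-G\underline v\ge0$.

A *path* is a sequence $(x_t,y_t,z_t)_{t\ge0}$ with

$$y_t\in\Gamma(x_t,z_t),\qquad z_{t+1}\in S(z_t),\qquad x_{t+1}=\phi(x_t,y_t,z_t,z_{t+1}).$$

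**Theorem 3.6.** *Let $K$ be $\tau$-regular. Suppose that a problem has a bracket such that*

$$\inf_{t\ge0}\ \beta^tW(x_t,y_t,z_t)=0\quad\text{along every path.}\tag{3}$$

*Then the bracket contains exactly one solution $v$. It is continuous, and its policy correspondence is upper semicontinuous with nonempty compact values. For every continuous $v_0$ in the bracket, $\mathbb M^nv_0\to v$ uniformly on compact sets.*

Condition (3) involves no moments and no uniformity across paths. In a bounded problem it holds for the constants $\pm\sup|u|/(1-\beta)$, so regularity cannot be weakened here either. DGN's principle of optimality also uses a transversality condition, but it starts from a given solution. Theorem 3.6 produces one and proves that it is continuous.

**Corollary 3.7.** *Let $K$ be $\tau$-regular, and let $h$ be continuous with $|\mathbb Mh-h|\le c$ for a constant $c$. There is exactly one solution $v$ with $v-h$ bounded. It is continuous, its policy correspondence is as in Theorem 3.6, and $|v-h|\le c/(1-\beta)$.*

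Indeed, $(h-r,h+r)$ is a bracket of constant width for every $r\ge c/(1-\beta)$.

The next example gives a family in which (3) is also necessary for uniqueness. It shows that the weighted norm condition of Wessels (1977) and Boyd (1990) does not suffice for quantiles.

**Example 3.8.** Let $\mathcal X$ and $\mathcal Y$ be singletons. Fix numbers $r_n>0$ and $0<\epsilon<\min\{\tau,1-\tau\}/2$. The discrete space $\mathcal Z$ consists of a point $o$ and points $n,n^*$ for $n\ge0$. The points $o$ and $n^*$ are absorbing. From $n$, the shock moves to $o$, $n+1$, and $n^*$ with probabilities $\tau-\epsilon$, $2\epsilon$, and $1-\tau-\epsilon$. This kernel is regular by Theorem 3.3(iii). Utility is $(1-\beta)r_n$ at $n^*$ and zero elsewhere.

Let both $\underline v$ and $\overline v$ equal $0$ at $o$ and $r_n$ at $n^*$, and put $\underline v(n)=0$ and $\overline v(n)=\beta r_n$. Between these functions,

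$$\mathbb Mv(n)=\beta\min\{v(n+1),r_n\}.$$

They therefore form a bracket. Its width is $\min\{\beta r_{n+1},r_n\}$ at $n$ and zero elsewhere, so (3) holds if and only if $\delta:=\inf_n\beta^nr_n=0$. If $\delta>0$, then $v(n)=c\beta^{-n}$ defines a solution in the bracket for every $c\in[0,\beta\delta]$.

Now take $r_n=\beta^{-n}$ and $2\epsilon<1-\beta$. The weight $b(o)=1$, $b(n)=b(n^*)=\beta^{-n}$ satisfies $|u|\le b$ and $\beta\,\mathrm E[b|z]\le(\beta+2\epsilon)b(z)$. The expected utility operator is thus a contraction in the $b$-weighted norm. The quantile equation has a continuum of solutions between $0$ and $b$.

### 3.4 Concavity

Let $\mathcal Z\subset\mathbb R^k$ be open and convex. Call a problem *monotone concave* if:

- $\mathcal X$ and $\mathcal Y$ are convex subsets of Euclidean spaces;
- $u$ and the coordinates of $\phi$ are jointly concave in all their arguments and nondecreasing in $x$;
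- $\Gamma$ has a convex graph, and $\Gamma(x,z)\subset\Gamma(x',z)$ when $x\le x'$.

Let $\mathcal K$ be the set of continuous functions that are concave in $(x,z)$ and nondecreasing in $x$.

**Theorem 3.9.** *Suppose that $K$ has a positive, jointly continuous Lebesgue density $f(w|z)$ on $\mathcal Z\times\mathcal Z$. Then $K$ is $\tau$-regular for every $\tau$, and the following are equivalent.*

*(a) $f(w|z)^{-1/k}$ is convex in $(z,w)$.*

*(b) $\mathbb M(\mathcal K)\subset\mathcal K$ for every monotone concave problem and every $\tau$.*

*Under (a), if a monotone concave problem has a bracket that satisfies (3) and contains a member of $\mathcal K$, then the solution in that bracket belongs to $\mathcal K$.*

This complements DGN's Theorem 3.15. It asks for concavity in the shock, but it allows any dimension and needs no monotonicity in the shock. The exponent $-1/k$, and the method of testing it on small boxes, come from Borell (1975). The static use of such measures to obtain convexity is standard in chance-constrained programming; see Prékopa (1995).

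### 3.5 Euler equation

**Assumption 2 (Smoothness).** $\mathcal X\subset\mathbb R^p$, $\mathcal Y\subset\mathbb R^m$, and $\phi=\phi(y,z,w)$ does not depend on $x$. The derivatives $u_x,u_y,\phi_y$ exist and are jointly continuous wherever $x$ and $y$ are interior points of $\mathcal X$ and $\mathcal Y$.

A triple $(x,y,z)$ is *interior* if the graph of $\Gamma$ contains a neighborhood of it in $\mathbb R^p\times\mathbb R^m\times\mathcal Z$. Given a continuous solution $v$ and a current shock $z$, put

$$V(y,w)=v(\phi(y,z,w),w),\qquad q(y)=Q_\tau[V(y,\cdot)|z],\qquad P(y)=\{w\in S(z):V(y,w)=q(y)\}.$$

Thus $P(y)$ consists of the shocks that attain the quantile. Let $E(y)$ be the set of triples $(x',y',w)$ with $w\in P(y)$, $x'=\phi(y,z,w)$, and $y'\in\Upsilon(x',w)$.

**Theorem 3.10.** *Let $K$ be $\tau$-regular, let Assumption 2 hold, and let $v$ be a continuous solution. Let $(x,y,z)$ be interior with $y\in\Upsilon(x,z)$. Suppose that every triple in $E(y)$ is interior, and that one compact set contains $P(\tilde y)$ for all $\tilde y$ near $y$. Then there is a probability $\pi$, supported on at most $m+1$ points of $E(y)$, such that*

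$$u_y(x,y,z)+\beta\int u_x(x',y',w)\,\phi_y(y,z,w)\,d\pi(x',y',w)=0.\tag{4}$$

The compactness condition holds whenever $S(z)$ is compact. It also holds if $\mathcal Z\subset\mathbb R$ and $V$ is strictly increasing in $w$, since then $P(\tilde y)$ is the single point $Q_\tau[w|z]$. If the next choice is unique in this scalar case, (4) evaluates $u_x\phi_y$ at the quantile of the shock. Unlike DGN's Theorem 3.18, this needs neither concavity nor monotonicity of $u_x\phi_y$.

For smooth static payoffs, the derivative of a quantile is an expectation conditional on the level set; see Gouriéroux, Laurent, and Scaillet (2000) and Gach and Hochgerner (2026). Here $v$ need not be differentiable, and we do not identify $\pi$ in general. The proof uses lower support functions, as in Benveniste and Scheinkman (1979) and Clausen and Strub (2020).

## 4. Applications

### 4.1 Autoregressive shocks

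Let $\mathcal Z=\mathbb R^k$ and $z_{t+1}=\rho(z_t)+\varepsilon_{t+1}$, with $\rho$ continuous and i.i.d. innovations whose support is $\Sigma$. The kernel is weakly continuous, and the pieces of $S(z)$ are translates of those of $\Sigma$. A compact piece is stable, because its small translates remain in any given open set that contains it.

Hence the statements of Theorem 3.4 hold exactly when no unbounded piece of $\Sigma$ has probability $\tau$. They hold for every $\tau$ exactly when $\Sigma$ is connected or bounded. This covers Gaussian autoregressions of any order in companion form, as well as uniform and binomial innovations.

### 4.2 Regimes and counts

Let $\mathcal Z=\{1,\dots,n\}\times\mathbb R$. The regime follows a transition matrix $(p_{ij})$. Given the next regime, the second coordinate is normal, with mean and positive variance continuous in the current shock. Every piece is a union of lines and is noncompact. So the statements of Theorem 3.4 fail exactly when $\tau=\sum_{j\in J}p_{ij}$ for some $i$ and $J$.

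By contrast, every i.i.d. process on a compact space is regular for all $\tau$. This includes the shocks in DGN's job-search model, for which they need a separate argument.

Next, take i.i.d. shocks on $\{0,1,2,\dots\}$ with probabilities $p_n>0$, and put $T_n=\sum_{j>n}p_j$. Regularity fails exactly when $\tau$ is the sum of an infinite subseries of $\sum p_n$.

Suppose that $p_n\le T_n$ for all $n$. Following Kakeya (1914), go through the indices in order and select $n$ whenever the selected sum remains strictly below $\tau$. By induction, the remainder after step $n$ lies in $(0,T_n]$. The selected set is therefore infinite and has probability $\tau$.

For the geometric law $p_n=(1-\theta)\theta^n$ with $\theta\ge1/2$, the conclusion of DGN's theorem thus fails *at every $\tau$*, and optimal choices need not exist. The extension to countable shock spaces suggested in their Appendix A.1 consequently needs an extra condition.

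In the other direction, all subsums lie in $2^{n+1}$ intervals of length $T_n$. For Poisson laws, and for geometric laws with $\theta<1/2$, we have $2^nT_n\to0$. These are regular for almost every $\tau$.

### 4.3 Growth with heavy-tailed shocks

Let $x\in\mathbb R$ be log capital, and let the saving rate $y$ range over a fixed compact interval in $(0,1)$. Log output $\ell(x,z)$ satisfies

$$|\ell(x,z)-\ell(x',z')|\le|x-x'|+L|z-z'|.$$

With log utility and full depreciation, $u=\ell+\ln(1-y)$ and $\phi=\ell+\ln y$. Let $z_{t+1}=Rz_t+\varepsilon_{t+1}$ in $\mathbb R^k$, where $\|R\|\le1$ and the i.i.d. innovations have connected or bounded support.

Let $h$ be the supremum of discounted utility when all innovations are zero. It is finite, because log capital grows at most linearly, uniformly over saving plans. It satisfies $h(x,z)=\sup_y\{u+\beta h(\phi,Rz)\}$. Under a common saving plan, two initial conditions give date-$t$ utilities that differ by at most $|x-x'|+(t+1)L|z-z'|$. So $h$ is Lipschitz, with constant $L/(1-\beta)^2$ in $z$.

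Choose $r$ with $\Pr(|\varepsilon|\le r)>\max\{\tau,1-\tau\}$. By (1), $|Gh-h(\phi,Rz)|\le Lr/(1-\beta)^2$. Corollary 3.7 gives a continuous solution $v$, with optimal choices, such that

$$|v-h|\le\frac{\beta Lr}{(1-\beta)^3}.$$

Suppose also that $\ell$ is concave and nondecreasing in $x$. Then each date's riskless utility is concave in the initial condition and the saving plan, and $h\in\mathcal K$. Condition (a) of Theorem 3.9 holds for nondegenerate normal innovations. It also holds for multivariate Student innovations with $\nu>0$ degrees of freedom, because $f^{-1/k}$ is then the $(\nu+k)/k$ power of a positive convex function. In both cases $v$ is concave.

An example is the CES technology $\ell=-\ln(e^{-x-z_1}+e^{-z_2})$ with Cauchy innovations. There, next period's utility is not even integrable.

## 5. Conclusion

For tight transition laws, $\tau$-regularity is exactly what DGN's existence theorem requires. It also supports unbounded utility under (3), and it leads to concavity and Euler results with several shocks. Our necessity statements concern whole classes of problems, so a particular problem may behave well under an irregular kernel. We have shown (3) to be necessary only within the family of Example 3.8.

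## Appendix

### A.1 Preliminaries

**Lemma A.1.** *For $z\in\mathcal Z$, the following are equivalent.*

*(a) $K$ is $\tau$-regular at $z$.*

*(b) For every metric space $\mathcal S$ and continuous $g:\mathcal S\times\mathcal Z\to\mathbb R$, the function $q_g(s,z')=Q_\tau[g(s,\cdot)|z']$ is continuous at $(s,z)$ for each $s$.*

*(c) For every continuous $g:[0,1]\times\mathcal Z\to[0,1]$, $q_g$ is continuous at $(0,z)$.*

*Proof.* (a)⇒(b). Let $(s_n,z_n)\to(s,z)$, put $a=q_g(s,z)$, and fix $\epsilon>0$. The closed set $F=\{g(s,\cdot)\le a\}$ has $K(z,F)\ge\tau$. Define

$$U_j=\operatorname{int}\bigcap_{n\ge j}\{g(s_n,\cdot)<a+\epsilon\}.$$

These sets increase, and they cover $F$ by joint continuity of $g$. By (R1), there is $j$ with $K(z_n,U_j)\ge\tau$ for all large $n$. Then (1) gives $q_g(s_n,z_n)\le a+\epsilon$ for large $n$.

For the lower bound, the closed set $\{g(s,\cdot)\ge a-\epsilon\}$ has probability greater than $1-\tau$. It is covered by the interiors of the sets $\bigcap_{n\ge j}\{g(s_n,\cdot)>a-2\epsilon\}$. Now (R2) and (1) give $q_g(s_n,z_n)>a-2\epsilon$ for large $n$.

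(b)⇒(c) is immediate.

(c)⇒(a). Let $F$ and $(U_j)$ be as in Definition 3.1. The set $\bigcup_j[0,1/j)\times U_j$ is open in $[0,1]\times\mathcal Z$ and contains the closed set $\{0\}\times F$. Urysohn's lemma gives a continuous $\psi$ with values in $[0,1]$ that equals 1 on the latter set and vanishes outside the former. Thus

$$\psi(0,\cdot)=1\text{ on }F,\qquad\{\psi(s,\cdot)>0\}\subset U_j\ \text{ for }s\ge1/j.\tag{5}$$

If $K(z,F)\ge\tau$, then $q_{1-\psi}(0,z)=0$. By (c), there is $j$ with $q_{1-\psi}(1/j,z')\le1/2$ for $z'$ near $z$. By (1) and (5), $K(z',U_j)\ge\tau$.

If $K(z,F)>1-\tau$, then $q_\psi(0,z)=1$. There is $j$ with $q_\psi(1/j,z')>1/2$ for $z'$ near $z$, and so $K(z',U_j)>1-\tau$. ∎

We use Berge's theorem (Aliprantis and Border 2006, Theorem 17.31): maximizing a continuous function over a continuous correspondence with nonempty compact values gives a continuous value and an upper semicontinuous argmax with nonempty compact values. Combined with Lemma A.1, applied with $s=(x,y,z)$, it yields the following.

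**(B)** *If $K$ is $\tau$-regular and $v$ is continuous, then $Gv$ and $\mathbb Mv$ are continuous. The maximizers in (2) form an upper semicontinuous correspondence with nonempty compact values.*

**Lemma A.2.** *Let $K$ be $\tau$-regular at $z$. Let $f_1\ge f_2\ge\cdots$ and $g_1\le g_2\le\cdots$ be continuous functions on $\mathcal Z$, and suppose that $b=\lim Q_\tau[f_n|z]$ and $a=\lim Q_\tau[g_n|z]$ are finite. Then some $w\in S(z)$ satisfies $f_n(w)\ge b$ and $g_n(w)\le a$ for all $n$.*

*Proof.* The sets $\{g_n\le a\}$ decrease, and each has probability at least $\tau$. Hence the closed set $F=S(z)\cap\bigcap_n\{g_n\le a\}$ has probability at least $\tau$. If the conclusion fails, the increasing open sets $U_j=\{f_j<b-1/j\}$ cover $F$. By (R1), $K(z,U_j)\ge\tau$ for some $j$. Then $Q_\tau[f_j|z]\le b-1/j$, contradicting $Q_\tau[f_j|z]\ge b$. ∎

**Lemma A.3.** *If $A$ is a noncompact piece of $S(z)$, there are increasing open sets $U_j$ covering $A$ with $K(z,U_j)<K(z,A)$ for all $j$.*

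*Proof.* The set $U=\mathcal Z\setminus(S(z)\setminus A)$ is open, contains $A$, and has the same probability as $A$. Since $A$ is closed and noncompact, it contains a sequence $(w_n)$ with no cluster point in $\mathcal Z$.

Let $B_n$ be the closed ball of radius $1/n$ about $w_n$. Each point of $\mathcal Z$ has a neighborhood meeting only finitely many $B_n$. The sets $D_j=\bigcup_{n\ge j}B_n$ are therefore closed and decrease to the empty set. Put $U_j=U\setminus D_j$. These open sets increase to $U$. The set $U\cap D_j$ contains a neighborhood of $w_j\in S(z)$, so it has positive probability. ∎

### A.2 Proofs of Section 3.1

*Proof of Theorem 3.3.* (i) Suppose that $K$ is $\tau$-regular at $z$, and let $A$ be a piece with probability $\tau$. Lemma A.3 and (R1) show that $A$ is compact. Applying (R1) to $F=A$ and a constant sequence $U_j=U$ shows that $A$ is stable.

Conversely, suppose that all such pieces are stable. Let $F$ and $(U_j)$ be as in Definition 3.1, and put $U=\bigcup_jU_j$. If $K(z,U)>c$, then $K(z,U_j)>c$ for some $j$, and weak continuity gives $K(z',U_j)>c$ near $z$. This proves (R2). It also proves (R1) unless $K(z,F)=K(z,U)=\tau$.

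In that case $U\setminus F$ is open and null, so it misses $S(z)$. Then $A=F\cap S(z)=U\cap S(z)$ is a piece with probability $\tau$. Being compact, it lies in some $U_j$. Stability gives (R1).

(ii) Let $O$ be open with $a=K(z,O)>0$. We show that $\liminf_{z'\to z}K(z',O)\ge a$. For large $N$, put $r=\lceil\tau N\rceil+1<N$ and $m=\lfloor aN\rfloor$.

Since $K(z,\cdot)$ is atomless, we can partition $\mathcal Z$ into $N$ Borel sets of probability $1/N$, the first $m$ of which lie in $O$. Choose compact subsets $C_i$ of these sets with probability at least $1/N-1/N^2$. Then choose pairwise disjoint open sets $O_i\supset C_i$, with $O_i\subset O$ for $i\le m$.

Any $r$ of the sets $C_i$ have total probability at least $(r-1)/N\ge\tau$. Apply (R1) to each of these finitely many unions. For all $z'$ near $z$, any $r$ of the numbers $p_i=K(z',O_i)$ then have sum at least $\tau$. Put $p=p_1+\dots+p_m$, so that $p\le K(z',O)$.

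If $m\ge r$, averaging over the $r$-element subsets of $\{1,\dots,m\}$ gives $pr/m\ge\tau$. If $m<r$, averaging over the $r$-element sets that contain $\{1,\dots,m\}$ gives

$$p+\frac{r-m}{N-m}(1-p)\ge\tau.$$

In either case,

$$K(z',O)\ge\min\left\{\frac{\tau m}{r},\ \frac{\tau(N-m)-(r-m)}{N-r}\right\}.$$

As $N\to\infty$, we have $m/N\to a$ and $r/N\to\tau$, so both terms tend to $a$. This proves (ii). The argument is a limiting form of the fact that an atomless probability is determined by its events of one given probability in $(0,1)$; see Marinacci (2000).

(iii) Suppose that $K$ is regular at $z$ for every $\tau$. For bounded continuous $g$,

$$\int g(w)\,K(z',dw)=\int_0^1Q_\tau[g|z']\,d\tau.$$

Lemma A.1 and bounded convergence give weak continuity at $z$. By (i), regularity for all $\tau$ is therefore equivalent to weak continuity together with stability of all pieces. It remains to show that, for disconnected $S(z)$, stability of all pieces is equivalent to the second alternative.

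If all pieces are stable, $S(z)$ is the union of two compact pieces. Let $U,V$ be as in the statement. They cut $S(z)$ into two pieces, so near $z$ we have $K(z',U)\ge K(z,U)$ and $K(z',V)\ge K(z,V)$. The right sides sum to one, which forces equality in both.

Conversely, assume the second alternative. A piece $A$ is closed in $S(z)$, hence compact. Given an open $U_0\supset A$, choose disjoint open sets $U,V$ with $A\subset U\subset U_0$ and $S(z)\setminus A\subset V$. Near $z$, $K(z',U_0)\ge K(z',U)=K(z,A)$. ∎

### A.3 Proofs of Section 3.2

*Proof of Theorem 3.4.* Assume (a). By (B), $\mathbb M$ maps $\mathcal C$ into itself in every bounded problem. It is monotone, and $\mathbb M(v+c)=\mathbb Mv+\beta c$ for constants $c$. It is therefore a $\beta$-contraction. Banach's theorem and (B) give (b), which implies (c) and (d).

Now suppose that (a) fails. By Lemma A.1, there is a continuous $g:[0,1]\times\mathcal Z\to[0,1]$ for which $q_g$ is discontinuous. Take $\mathcal X=[0,1]^2\times\{0,1,2\}$, with elements $(s,c,i)$, and $\Gamma\equiv\mathcal Y=\{0,1\}$. The coordinates $s$ and $c$ never change. The stage $i$ evolves as follows.

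- At stage 0, action 0 pays $\beta c$ and leads to stage 2. Action 1 pays zero and leads to stage 1.
- At stage 1, either action pays $g(s,z)$ and leads to stage 2.
- Stage 2 is absorbing and pays zero.

This is a bounded problem. Let $v$ be any bounded solution. At stage 2 we have $\sup|v|\le\beta\sup|v|$, so $v$ vanishes there. Consequently,

$$v(s,c,1,z)=g(s,z),\qquad v(s,c,0,z)=\beta\max\{c,q_g(s,z)\}.$$

Taking $c=0$ shows that $v$ is discontinuous. So (c) fails.

Next, choose $(s_n,z_n)\to(s,z)$ with $q_g(s_n,z_n)\to a\ne q_g(s,z)$, and take $c$ strictly between these two numbers. For large $n$, the unique optimal action at $(s_n,c,0,z_n)$ differs from the unique optimal action at $(s,c,0,z)$. So (d) fails.

The last assertion follows from Theorem 3.3(i) and (ii). ∎

*Proof of Proposition 3.5.* Let $A$ be the piece, and take $(U_j)$ from Lemma A.3. Construct $\psi$ as in (5) with $F=A$, and put $g=1-\psi$. Then $q_g(0,z)=0$. For $s>0$, the set $\{g(s,\cdot)<1\}$ lies in some $U_j$ and has probability less than $\tau$. Hence $q_g(s,z)=1$.

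Take $\mathcal X=[0,1]\times\{0,1,2\}$ and $\Gamma\equiv\mathcal Y=[0,1]$. At stage 0, action $y$ pays $-y$ and leads to the state $(y,1)$. Stages 1 and 2 are as in the preceding proof. For any bounded solution, the stage 0 objective at the shock $z$ is $-y+\beta q_g(y,z)$. It equals $0$ at $y=0$ and $\beta-y$ for $y>0$. Its supremum is not attained. ∎

### A.4 Proofs of Section 3.3

*Proof of Theorem 3.6.* Put $a_n=\mathbb M^n\underline v$ and $b_n=\mathbb M^n\overline v$. These functions are continuous by (B), and $a_n\le a_{n+1}\le b_{n+1}\le b_n$. Define the decreasing limits

$$d=\lim_n(b_n-a_n),\qquad\Delta=\lim_n(Gb_n-Ga_n).$$

Both are nonnegative, and $\Delta\le W$. We show that $d=0$.

Fix $(x,z)$. For each $n$,

$$d(x,z)\le(b_{n+1}-a_{n+1})(x,z)\le\beta\max_{y\in\Gamma(x,z)}(Gb_n-Ga_n)(x,y,z).$$

The sets $\{y\in\Gamma(x,z):\beta(Gb_n-Ga_n)(x,y,z)\ge d(x,z)\}$ are thus nonempty, compact, and nested. A point $y$ in their intersection satisfies

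$$d(x,z)\le\beta\Delta(x,y,z).\tag{6}$$

Apply Lemma A.2 to $f_n=b_n(\phi(x,y,z,\cdot),\cdot)$ and $g_n=a_n(\phi(x,y,z,\cdot),\cdot)$. It gives $w\in S(z)$ with

$$\Delta(x,y,z)\le d(\phi(x,y,z,w),w).\tag{7}$$

Starting from any $(x_0,z_0)$ and alternating (6) and (7), we obtain a path along which

$$d(x_0,z_0)\le\beta^{t+1}\Delta(x_t,y_t,z_t)\le\beta^{t+1}W(x_t,y_t,z_t)\quad\text{for all }t.$$

By (3), $d(x_0,z_0)=0$.

The common limit $v=\sup_na_n=\inf_nb_n$ is both lower and upper semicontinuous. By Dini's theorem, both sequences converge to it uniformly on compact sets. Since $a_{n+1}\le\mathbb Mv\le b_{n+1}$, it is a solution.

Every solution in the bracket lies between $a_n$ and $b_n$ for all $n$, and so equals $v$. Likewise $a_n\le\mathbb M^nv_0\le b_n$ for continuous $v_0$ in the bracket. The claim about the policy correspondence follows from (B). ∎

### A.5 Proofs of Section 3.4

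For $\theta\in(0,1)$, a subscript $\theta$ on a point or a number denotes the convex combination, as in $w_\theta=(1-\theta)w_0+\theta w_1$.

We use the endpoint case of the inequality of Borell (1975) and Brascamp and Lieb (1976); see Gardner (2002, Theorem 10.1). Let $h_0,h_1,h$ be nonnegative integrable functions on $\mathbb R^k$ such that

$$h(w_\theta)\ge\big[(1-\theta)h_0(w_0)^{-1/k}+\theta h_1(w_1)^{-1/k}\big]^{-k}$$

whenever $h_0(w_0)h_1(w_1)>0$. Then $\int h\ge\min\{\int h_0,\int h_1\}$.

*Proof of Theorem 3.9.* The kernel is weakly continuous by Scheffé's lemma, and $S(z)=\mathcal Z$ is connected. It is therefore regular for every $\tau$.

(a)⇒(b). Let $v\in\mathcal K$ and write $s=(x,y,z)$. The function $g(s,w)=v(\phi(s,w),w)$ is jointly concave. Take $s_0,s_1$ and numbers $c_i<Gv(s_i)$. Put

$$A_i=\{g(s_i,\cdot)>c_i\},\qquad A=\{g(s_\theta,\cdot)>c_\theta\}.$$

By (1), $K(z_i,A_i)>1-\tau$. By concavity, $A\supset(1-\theta)A_0+\theta A_1$. Condition (a) lets us apply the inequality above to $h_i=f(\cdot|z_i)1_{A_i}$ and $h=f(\cdot|z_\theta)1_A$. It gives $K(z_\theta,A)>1-\tau$, that is, $Gv(s_\theta)>c_\theta$. Letting $c_i\uparrow Gv(s_i)$ shows that $Gv$ is concave.

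Since $\Gamma$ has a convex graph, $\mathbb Mv$ is concave. It is nondecreasing in $x$ by the monotonicity assumptions, and continuous by (B).

(b)⇒(a). Take $\mathcal X=\mathbb R^{2k}$, a single action, $u=0$, and $\phi=x$. The function

$$v(x,w)=\min_{j\le k}\ \min\{x_j+w_j,\ x_{k+j}-w_j\}$$

belongs to $\mathcal K$. Every open cube in $\mathcal Z$ with sides parallel to the axes equals $\{v(x,\cdot)>0\}$ for an $x$ that depends linearly on its center and side length.

Fix $(z_0,w_0)$ and $(z_1,w_1)$ in $\mathcal Z\times\mathcal Z$, and put $r_i=f(w_i|z_i)^{-1/k}$ for $i=0,1$. For $i\in\{0,1,\theta\}$ and small $\epsilon>0$, let $C_i$ be the open cube with center $w_i$ and side $\epsilon r_i$. We claim that

$$K(z_\theta,C_\theta)\ge\min\{K(z_0,C_0),K(z_1,C_1)\}.$$

Otherwise, choose $\tau$ with $1-\tau$ strictly between the two sides. By (1), $\mathbb Mv$ is positive at the two points corresponding to $(C_0,z_0)$ and $(C_1,z_1)$, and nonpositive at their convex combination. This contradicts (b).

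Dividing the claimed inequality by $\epsilon^k$ and letting $\epsilon\to0$ gives $f(w_\theta|z_\theta)\,r_\theta^k\ge1$. This is (a).

The last assertion follows by iterating $\mathbb M$ from a member of $\mathcal K$ in the bracket and applying Theorem 3.6. ∎

### A.6 Proofs of Section 3.5

*Proof of Theorem 3.10.* The set $P(y)$ is closed and contained in a compact set. By (B), $E(y)$ is then compact. The function $D=u_x(x',y',w)\phi_y(y,z,w)$ is continuous on $E(y)$. We show that for each $e\in\mathbb R^m$, some point of $E(y)$ satisfies

$$\big(u_y(x,y,z)+\beta D\big)\cdot e\le0.\tag{8}$$

Let $t_n\downarrow0$, with all $t_n$ small. Lemma A.2, applied to constant sequences, gives $w_n\in S(z)$ with

$$V(y,w_n)\ge q(y),\qquad V(y+t_ne,w_n)\le q(y+t_ne).\tag{9}$$

Both $V$ and $q$ are continuous. By the intermediate value theorem, $w_n\in P(y+r_ne)$ for some $r_n\in[0,t_n]$. The compactness hypothesis lets us pass to a subsequence with $w_n\to w$, and then $w\in P(y)$.

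Choose $y_n'\in\Upsilon(\phi(y,z,w_n),w_n)$. By (B), we may also assume that $y_n'\to y'$, where $(\phi(y,z,w),y',w)\in E(y)$. This triple is interior. So for large $n$, the action $y_n'$ is feasible at $(\phi(y+te,z,w_n),w_n)$ for every $t\in[0,t_n]$.

The continuation value of $y_n'$ does not depend on $t$, because $\phi$ does not depend on $x$. By (9), the Bellman equation, and the mean value theorem,

$$\begin{aligned}q(y+t_ne)-q(y)&\ge V(y+t_ne,w_n)-V(y,w_n)\\&\ge u(\phi(y+t_ne,z,w_n),y_n',w_n)-u(\phi(y,z,w_n),y_n',w_n)\\&=t_n\,(D\cdot e+o(1)),\end{aligned}$$

where $D$ is evaluated at the limit triple. Since $y$ is optimal and $y+t_ne$ is feasible,

$$0\ge u(x,y+t_ne,z)-u(x,y,z)+\beta\,[q(y+t_ne)-q(y)].$$

Dividing by $t_n$ and passing to the limit gives (8).

The convex hull of the values of $u_y(x,y,z)+\beta D$ on $E(y)$ is nonempty and compact. By (8), it cannot be strictly separated from zero, so it contains zero. Carathéodory's theorem gives (4) with at most $m+1$ points. ∎
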